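\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\ind}[1]{\mathbf 1(#1)}
\newcommand{\eps}{\varepsilon}
\newcommand{\lp}{\ell^{\mathrm{precision}}}
\newcommand{\lr}{\ell^{\mathrm{recall}}}
\newcommand{\ls}{\ell^{\mathrm{scalar}}}
\newcommand{\gout}{g^{\mathrm{output}}}
\newcommand{\Reg}{\mathrm{Reg}}
\allowdisplaybreaks

\title{A Cube-Root Law for Agnostic Precision and Recall Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
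\emph{Precision} and \emph{recall} are the usual way to judge a predicted set of labels, yet training data often list a few correct labels and no incorrect ones. Cohen, Mansour, Moran and Shao showed that with one random correct label per input, regret against the best hypothesis in a class cannot vanish, however many inputs are seen. With complete label sets it can. We determine what happens in between.

Suppose each input has at most $C$ correct labels and comes with $k$ independent uniform draws from them. The least $k$ that permits regret $\eps$ is $\Theta(C^{1/3}\log^{2/3}(1/\eps))$, well below the birthday bound. If the draws follow an unknown, input-dependent distribution that gives each correct label probability at least $1/C$, the answer is $\Theta(C^{1/2}\log(1/\eps))$. If the $k$ labels are distinct, nearly all $C$ are needed. For independent draws we determine the minimax regret jointly in $k$, $C$, the number of inputs and the size of the class, up to constant factors in front and in the exponent. We also find the order of the optimal multiplicative guarantees.
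\end{abstract}

\section{Introduction}

Many prediction tasks ask for a set: the objects in a photograph, the documents relevant to a query, or the valid answers to a prompt. \emph{Precision} asks how much of the predicted set is correct, and \emph{recall} asks how much of the correct set is predicted. Data for such tasks are usually one-sided. An annotator names something that appears in the photograph, and nobody lists what is absent.

Cohen, Mansour, Moran and Shao~\cite{CMMS24} gave a PAC model for this situation, in which every training input comes with one label drawn uniformly from its correct set. In the \emph{realizable} setting, they showed that a finite class can be learned at the usual rate. In the \emph{agnostic} setting, they showed that every learner can be forced to lose a constant factor against the best hypothesis, even when the correct sets have bounded size. The obstacle is that precision depends on the size of the correct set, about which a single label says nothing.

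The obstacle disappears when the whole correct set is shown, because every missing label is then a negative example. Real data lie between these extremes: several annotators tag the same image, and several users click on results for the same query. This raises a basic question. \emph{How many positive labels per input make negative examples unnecessary?}

For sets of size at most $C$, a natural guess is $\sqrt C$. At that point independent draws begin to repeat, and repeats reveal the size of a set. The guess is wrong. A learner needs averages over inputs rather than the size of any one set, and it can obtain them from about $C^{1/3}$ labels per input. At this threshold, a set of size $C$ produces a repeat with probability only $O(C^{-1/3})$. Below it, no number of inputs suffices.

\paragraph{Our Contributions}
\begin{itemize}
\item \textbf{Uniform annotators.} We determine the minimax regret with $k$ labels for each of $m$ inputs. For small constant regret there are three regimes. Learning is impossible for $k\ll C^{1/3}$. It takes $e^{\Theta(C/k^2)}(C/k)\log|\cH|$ inputs for $C^{1/3}\ll k\le C^{1/2}$, where $\cH$ is the hypothesis class. For larger $k<C$ it takes $\Theta((C/k)\log|\cH|)$ inputs.
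\item \textbf{Biased annotators.} We remove the assumption of uniform sampling while keeping the same losses, so a rarely named label counts as much as a popular one. If each correct label has probability at least $1/C$, the same formula for the regret holds with $k/C$ in place of $k^2/C$. The learner cancels the unknown bias by sorting the observed labels at random and giving them signed weights.
\item \textbf{Approximation factors.} Above the threshold, the optimal factor for a uniform annotator is $1+\exp(-\Theta(\sqrt{k^3/C}))$, until it becomes $1$ at $k=C$. For a biased annotator it is $\Theta(1+C/k^2)$.
\item \textbf{Distinct labels.} With $k$ distinct labels per input, the unavoidable regret is $\Theta(1-k/C)$. A short list with repetitions can therefore be worth more than a duplicate-free list of $C/2$ labels.
\end{itemize}

\paragraph{Related Work}
The closest work is~\cite{CMMS24}, which treats a uniform annotator with $k=1$. Its authors later studied online learning of a single set, with feedback that includes information about precision~\cite{CMMS26}. Single positive labels have been studied empirically in~\cite{Cole21}. Joshi et al.~\cite{Joshi25} and Hanneke et al.~\cite{HMPSW26} allow arbitrary demonstrators and ask for one correct answer; the latter paper also finds obstructions to agnostic learning from one label. Lee, Mehrotra and Zampetakis~\cite{LMZ26} learn binary classifiers from positive examples with the help of a reference distribution. We know of no earlier bounds on the number of labels per input needed for agnostic precision and recall learning.

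Our tools come from two other areas. The first is estimation of the unseen~\cite{VV11}. We follow Wu and Yang~\cite{WY19} in pairing polynomial estimators with moment-matching lower bounds, and our exponent has the same shape as theirs for support size. That many short samples stop helping once $\log m$ reaches $k$ also occurs in learning populations of parameters~\cite{TKV17,VKVK19}. Estimating a population size from the first repeat goes back to Goodman~\cite{Goodman53}, and min-hashing is due to Broder~\cite{Broder97}.

The second area is approximate degree. The exponent $1/3$ is that of the quantum collision problem~\cite{BHT98,AS04}. Zhandry~\cite{Zhandry12} obtained it from polynomials bounded at the points $1/n$, and Sherstov and Thaler~\cite{ST19} found the expression $n^{1/3}\log^{2/3}(1/\eps)$ for permutation testing. Our lower bound uses quadratically spaced nodes, as does \v{S}palek's dual polynomial for OR~\cite{Spalek08}. Our estimator for biased annotators was suggested by quantum minimum finding~\cite{DH96}. The proofs below are self-contained, and all algorithms are classical.

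\section{Model}

Let $\cX$ and $\cY$ be countable input and label spaces. A hypothesis $g$ assigns a finite set $g(x)\subseteq\cY$ to each input, and $\cH$ is a class of at most $N\ge2$ hypotheses. The unknown target $T$ need not belong to $\cH$. It satisfies $1\le|T(x)|\le C$ for a known integer $C\ge4$. Following~\cite{CMMS24}, let
\[
\lp(g,x)=\frac{|g(x)\setminus T(x)|}{|g(x)|},\qquad
\lr(g,x)=\frac{|T(x)\setminus g(x)|}{|T(x)|},
\]
where an empty output has precision loss $0$. We write $\lp(g)$ and $\lr(g)$ for the averages over $x\sim\cD$, where $\cD$ is unknown. The scalar loss is $\ls(g)=(\lp(g)+\lr(g))/2$.

The learner receives $m$ independent examples. Each consists of an input $x\sim\cD$ and labels supplied by one of three annotators.
\begin{itemize}
\item The \emph{uniform} annotator makes $k$ independent uniform draws from $T(x)$.
\item A \emph{biased} annotator makes $k$ independent draws from an unknown distribution $q_x$ on $T(x)$, with $q_x(v)\ge1/C$ for every $v\in T(x)$.
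\item The \emph{distinct} annotator shows a uniformly random subset of $T(x)$ of size $\min(k,|T(x)|)$.
\end{itemize}

\paragraph{Additive Objective}
For each kind of annotator, the minimax regret is
\[
\Reg(m,k,C,N)=\sup_{\cX,\cY,\cH}\ \inf_{\text{learner}}\ \sup_{\cD,T,q}\Big(\E\,\ls(\gout)-\min_{g\in\cH}\ls(g)\Big).
\]
The learner may be randomized and may output a hypothesis outside $\cH$.

\paragraph{Multiplicative and Pareto Objectives}
A factor $\alpha\ge1$ is \emph{achievable} if, for every finite class, $\mathrm{poly}(\log N,1/\eps,1/\delta)$ examples suffice to guarantee $\ls(\gout)\le\alpha\min_{g\in\cH}\ls(g)+\eps$ with probability $1-\delta$. The polynomial may depend on $k$ and $C$. Let $\alpha(k,C)$ be the infimum of the achievable factors. In the same sense, $(p,r)\Rightarrow(p',r')$ means that a learner given $p,r$ can attain precision and recall losses at most $p'+\eps$ and $r'+\eps$ whenever some hypothesis has losses $(p,r)$.

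\begin{framed}
\centering\bfseries
How many labels per input are needed for regret $\eps$?\\
To what extent can more inputs make up for fewer labels?
\end{framed}

\begin{example}
Let $g$ always output $\{v\}$. In one world, every correct set has size $100$ and contains $v$. In another, every correct set has size $50$ and half of them contain $v$. All other correct labels are drawn at random from a common pool, and inputs do not recur. The precision loss of $g$ is $0$ in the first world and $1/2$ in the second.

With $k\le50$ distinct labels, $v$ appears with probability $k/100$ in both worlds, and the worlds look identical. Two independent draws separate them, because the draws coincide twice as often in the second world. An adversary can restore the ambiguity by mixing several set sizes. The question is how large $k$ must be before no mixture works.
\end{example}

\section{Main Results}

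\paragraph{The Minimax Regret}
Logarithms are natural unless a base is shown. Define
\[
\lambda=\begin{cases}k^2/C&\text{for the uniform annotator,}\\ k/C&\text{for biased annotators,}\end{cases}
\qquad M=\frac{m}{(1+C/k)\log N},
\]
and
\[
\Phi=\lambda+\sqrt{\lambda\cdot\min\{k,\log(1+M)\}}.
\]
Here $\lambda$ measures how often the informative event occurs within one example. That event is a repeat for the uniform annotator, and a sighting of a given rare label for a biased one. The quantity $M$ is the effective number of examples.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for both uniform and biased annotators and all $m,k\ge1$, $C\ge4$ and $N\ge2$,
\[
c\left(e^{-\Phi/c}+\min\{1,M^{-1/2}\}\right)\ \le\ \Reg(m,k,C,N)\ \le\ \frac1c\left(e^{-c\Phi}+M^{-1/2}\right).
\]
For the uniform annotator, the lower bound assumes $k<C$.
\end{theorem}

The upper bound is attained by a proper learner. It estimates both losses of all hypotheses simultaneously to this accuracy, so it recovers the whole Pareto frontier of $\cH$. The lower bound holds even when every hypothesis outputs at most two labels and $|\cY|=4C+2$.

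\paragraph{Distinct Labels}
Repetitions are essential to Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:distinct}
For the distinct annotator and $1\le k\le C$,
\[
\frac1{128}\cdot\frac{C-k}{C+k}\ \le\ \Reg(m,k,C,N)\ \le\ \frac{C-k}{C+k}+O\left(C\sqrt{\frac{\log N}{m}}\right).
\]
\end{theorem}

\begin{corollary}\label{cor:table}
There is an absolute constant $\eps_0>0$ such that, for $e^{-C}\le\eps\le\eps_0$, the least $k$ that permits regret $\eps$ is as follows. The last column takes $m=\lceil(C/\eps)^b\log N\rceil$ for any fixed $b\ge3$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\toprule
Annotator&Unlimited inputs&Polynomially many inputs\\
\midrule
Uniform&$\Theta\big(C^{1/3}\log^{2/3}(1/\eps)\big)$&$\Theta\big(\sqrt{C/\log(C/\eps)}\,\log(1/\eps)\big)$\\
Biased&$\Theta\big(C^{1/2}\log(1/\eps)\big)$&$\Theta\big(C\log^2(1/\eps)/\log(C/\eps)\big)$\\
Distinct&$\lceil(1-\Theta(\eps))C\rceil$&$\lceil(1-\Theta(\eps))C\rceil$\\
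\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\paragraph{Approximation Factors}
Multiplicative guarantees remain informative when the best loss is smaller than the regret above.

\begin{theorem}\label{thm:factor}
There is an absolute constant $c>0$ such that the following hold for the uniform annotator.
\begin{enumerate}
\item If $k<C$, then $\alpha(k,C)\ge1+c\exp(-\sqrt{k^3/C}/c)$.
\item If $k^3\ge C/c$, then $\alpha=1+\exp(-c\sqrt{k^3/C})$ is achievable, and $(p,r)\Rightarrow(\alpha p,r)$ for all $p,r$.
\item If $k\ge C$, then $\alpha(k,C)=1$, and $(p,r)\Rightarrow(p,r)$ for all $p,r$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:biasedfactor}
For biased annotators and every $k\ge1$,
\[
\frac{C}{30k^2}\ \le\ \alpha(k,C)\ \le\ 6+\frac{4C}{k^2}.
\]
\end{theorem}

In particular, the constant-factor guarantee of~\cite{CMMS24} depends on uniform sampling. With one biased label the optimal factor is $\Theta(C)$.

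\section{Proof Overview}

\paragraph{Why a Cube Root?}
Let $n=|T(x)|$ and $u=1/n$. The precision of $g$ at $x$ equals its recall times $n/|g(x)|$. Under uniform sampling recall is observable, so we need a statistic whose \emph{mean} is close to $n$. It need not be accurate on any single input.

The probability of each pattern of repeats is a polynomial in $u$. The relative bias of such a statistic is therefore a polynomial of degree at most $k$ that equals $1$ at $u=0$. We want it to be small at $u=1,\frac12,\dots,\frac1C$. Making it small on the whole interval $[1/C,1]$ takes degree $\sqrt C$, which is the threshold for biased annotators. But the points $1/n$ are sparse near $1$, and $k/2$ roots dispose of all those above $2/k$. The remaining interval $[1/C,2/k]$ takes degree about $\sqrt{C/k}$. Solving $k=\sqrt{C/k}$ gives $k=C^{1/3}$.

\paragraph{Trading Inputs for Labels}
We start from the estimator based on the first repeat, whose relative bias is $e^{-\Omega(\lambda)}$. We then add a polynomial correction of degree $O(d)$. It reduces the bias by a further factor $e^{-\Omega(\sqrt{\lambda d})}$ and multiplies the variance by $e^{O(d)}$. The number of labels limits $d$ to $O(k)$, and the number of inputs limits it to $O(\log M)$. These two limits produce $\Phi$.

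\paragraph{Cancelling an Unknown Bias}
For a biased annotator, recall is no longer observable. It is a ratio of two support sizes, and we may have too few labels to estimate either one. We avoid the division. In a random ordering of $\cY$, the first element of $T(x)$ is uniform on $T(x)$. This element occupies at least the first $1/C$ of the quantiles of $q_x$. A signed combination of the order statistics of the $k$ labels can concentrate on those quantiles, although the element itself is seldom drawn.

\paragraph{Hiding a Label}
For the lower bound, two worlds differ in how often one particular label is correct. We match the first $d$ moments of the probability of drawing that label, which makes the worlds nearly or exactly indistinguishable. The delicate point is that set sizes must be integers. We first solve the problem with real sizes and then round them so that every gap widens. This can only decrease the interpolation weights.

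\section{Algorithms and Proofs}

\paragraph{Notations}
We write $(y)_j=y(y-1)\cdots(y-j+1)$, with $(y)_0=1$. Implied constants are absolute, except that they may depend on $b$ in Corollary~\ref{cor:table}. We use the classical identities
\[
\prod_{j\ge1}\Big(1-\frac{s^2}{j^2}\Big)=\frac{\sin\pi s}{\pi s},\qquad
\prod_{j\ge1}\Big(1+\frac{s^2}{j^2}\Big)=\frac{\sinh\pi s}{\pi s},\qquad
1+\sum_{j\ge1}\frac{2s^2}{s^2+j^2}=\pi s\coth\pi s.
\]

\subsection{A Localizing Polynomial}

Both estimators use the same polynomial. For integers $h\ge1$ and $d\ge0$, define
\[
P(u)=\prod_{j=1}^d\Big(1-\frac u{u_j}\Big)^4=\sum_{j=0}^{4d}\gamma_ju^j,\qquad
u_j=\frac1C+\frac{40j^2}{dh},\qquad \eta=e^{-h/C}P(1/C).
\]
For $d=0$ this means $P=1$.

\begin{lemma}\label{lem:poly}
The polynomial $P$ is nonnegative and has the following properties.
\begin{enumerate}
\item[(a)] For $u\ge1/C$ and $z=\frac{dh}{40}(u-\frac1C)$, we have $e^{-hu}P(u)\le\eta\min\{1,z^{-2}\}\,e^{-h(u-1/C)/2}$.
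\item[(b)] For $t\ge0$, we have $\sum_j|\gamma_j|t^j\le e^{2\sqrt{dht}}$.
\item[(c)] For $0\le u\le\frac1{(d+1)h}$, we have $P(u)\ge\frac12$.
\item[(d)] $\eta\le16\exp\big(-\frac13(h/C+\sqrt{dh/C})\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $d=0$ is immediate, so let $d\ge1$.

(a) We have $P(u)=P(1/C)S(z)^4$, where $S(z)=\prod_{j\le d}(1-z/j^2)$. If $z\le d^2/2$, then $\prod_{j>d}(1-z/j^2)\ge e^{-2z/d}$, so the sine product gives $|S(z)|\le\min\{1,z^{-1/2}\}e^{2z/d}$. If $z>d^2/2$, then $\pi\sqrt z\le5z/d$, and
\[
|S(z)|\le\frac{\sinh\pi\sqrt z}{\pi\sqrt z}\le\min\{1,z^{-1/2}\}e^{5z/d}.
\]
In both cases $S(z)^4\le\min\{1,z^{-2}\}e^{20z/d}$, and $20z/d=h(u-1/C)/2$.

(b) The roots of $P$ are positive, so its coefficients alternate in sign. Hence
\[
\sum_j|\gamma_j|t^j=P(-t)\le\prod_{j\ge1}\Big(1+\frac{dht}{40j^2}\Big)^4\le e^{4\pi\sqrt{dht/40}}\le e^{2\sqrt{dht}}.
\]

(c) Here $u/u_j\le1/(40j^2)$, so $P(u)\ge1-4\sum_ju/u_j\ge1-\pi^2/60$.

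(d) Let $\mu=h/C$ and $j_0=\sqrt{d\mu/40}$. Then $P(1/C)=\prod_{j\le d}(1+j_0^2/j^2)^{-4}$. If $j_0\le d$, this is at most $16^{1-j_0}\le16e^{-\sqrt{d\mu}/3}$. Otherwise $\sqrt{d\mu}\le\mu$, and the bound $\eta\le e^{-\mu}$ suffices.
\end{proof}

In the next two subsections, $k\ge6$ and $0\le d\le k/12$. Expectations there are over the labels of a fixed input $x$.

\subsection{Capture--Recapture Method for the Uniform Annotator}

Let $a=\lfloor k/3\rfloor$ and $h=a(a-1)/2$. Write $n=|T(x)|$ and $u=1/n$.

\begin{framed}
\noindent\textbf{Algorithm (one example, uniform annotator):} Take three disjoint groups of $a$ draws.
\begin{enumerate}
\item Let $A_t$ be the event that the first $t$ draws of group one are distinct. Let $Y$ count the draws of group two whose label occurs in group one. Set
\[
\hat n=\sum_{t=1}^{a-1}t\,\ind{A_t}\;-\;\ind{A_a}\sum_{j=1}^{4d}\gamma_j\frac{(Y)_{j-1}}{(a)_{j-1}\,a^{j-1}}.
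\]
\item In group three, let $U$ be the fraction of the $h$ pairs of draws that coincide, and let $R_g$ be the fraction of draws in $g(x)$.
\item Return $Z_g^{\mathrm r}=1-R_g$ and $Z_g^{\mathrm p}=\hat n\,(U-R_g/|g(x)|)$. If $g(x)=\emptyset$, set $Z^{\mathrm p}_g=0$.
\end{enumerate}
\end{framed}

\begin{lemma}\label{lem:size}
We have $(1-\eta)n\le\E\,\hat n\le n$ and $\E\,\hat n^2=O(e^{16d}n^2)$.
\end{lemma}

\begin{proof}
Write $\hat n=\hat n_0-\hat n_1$ for the two terms in the definition. We have $\Pr(A_t)\le e^{-t(t-1)u/2}$ and $\Pr(A_t)-\Pr(A_{t+1})=tu\Pr(A_t)$. Summing over $t$ gives
\begin{equation}\label{eq:telescope}
u\,\E\,\hat n_0=1-\Pr(A_a).
\end{equation}
If $n<a$, then $A_a$ is impossible and $\hat n_1=0$. Otherwise, given $A_a$, the count $Y$ is binomial with parameters $a$ and $au$, so $(Y)_j/(a)_j$ has mean $(au)^j$ for $j\le a$. In both cases $u\,\E\,\hat n_1=\Pr(A_a)(P(u)-1)$. Therefore
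\[
u\,\E\,\hat n=1-\Pr(A_a)P(u),
\]
and Lemma~\ref{lem:poly}(a) gives $0\le\Pr(A_a)P(u)\le e^{-hu}P(u)\le\eta$.

For the second moment, the events $A_t$ are nested and $(1+\dots+s)^2=1^3+\dots+s^3$. Thus
\[
\E\,\hat n_0^2=\sum_{t<a}t^3\Pr(A_t)\le1+\sum_{t\ge2}t^3e^{-t^2u/4}=O(n^2).
\]
Next, put $t=(Y+1)/a^2$. Then $(Y)_j/((a)_ja^j)\le t^j$, $1/t\le a^2$ and $ht\le(Y+1)/2$. By Lemma~\ref{lem:poly}(b),
\[
\hat n_1^2\le\ind{A_a}\,a^4e^{\sqrt{8d(Y+1)}}\le\ind{A_a}\,a^4e^{16d+(Y+1)/8}.
\]
Since $h\ge a^2/4$ and $e^{1/8}-1\le1/7$, we have
$\E[\ind{A_a}e^{Y/8}]\le e^{-a^2u/4+a^2u/7}\le e^{-a^2u/10}$.
Finally, $a^4e^{-a^2u/10}=O(n^2)$.
\end{proof}

\begin{lemma}\label{lem:uniform}
We have $\E Z_g^{\mathrm r}=\lr(g,x)$ and
$(1-\eta)\lp(g,x)\le\E Z_g^{\mathrm p}\le\lp(g,x)$.
Both statistics have second moment $O(e^{16d}(1+C/k))$.
\end{lemma}

\begin{proof}
The claims about $Z_g^{\mathrm r}$ and about empty outputs are immediate. Let $s=|g(x)|\ge1$. We have $\E U=u$ and $\E R_g=u\,|g(x)\cap T(x)|\le su$. Group three is independent of $\hat n$, so $\E Z_g^{\mathrm p}=(u\,\E\,\hat n)\,\lp(g,x)$.

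The indicators of coinciding pairs are pairwise independent, so $\E U^2\le u^2+u/h$. Also $\E R_g^2\le s^2u^2+su/a$. Lemma~\ref{lem:size} now gives
\begin{equation}\label{eq:variance}
\E(Z_g^{\mathrm p})^2=O\Big(e^{16d}\Big(1+\frac nh+\frac n{as}\Big)\Big)=O\big(e^{16d}(1+C/k)\big).\qedhere
\end{equation}
\end{proof}

\subsection{Signed Min-Hash Method for Biased Annotators}

Now let $h=\lfloor k/2\rfloor$, and define a probability density on $[0,1]$ by
\[
\kappa(u)=\frac{(1-u)^hP(u)}{I},\qquad I=\int_0^1(1-u)^hP(u)\,du.
\]
It is a polynomial of degree $h+4d\le k-1$. The $i$th smallest of $k$ independent uniform points in $[0,1]$ has density $b_i(u)=k\binom{k-1}{i-1}u^{i-1}(1-u)^{k-i}$. These $k$ densities form a basis of the polynomials of degree at most $k-1$. So there are unique real weights $\omega_i$ with $\kappa=\sum_i\omega_ib_i$.

\begin{lemma}\label{lem:kernel}
We have $\int_{1/C}^1\kappa\le656\,\eta$ and $\sum_i|\omega_i|\le16(d+1)e^{2d}$.
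\end{lemma}

\begin{proof}
On $[0,\frac1{2(d+1)h}]$, both $(1-u)^h$ and $P(u)$ are at least $1/2$. Hence $1/I\le8(d+1)h$. By Lemma~\ref{lem:poly}(a),
\[
\int_{1/C}^1(1-u)^hP(u)\,du\le\eta\min\Big\{\frac2h,\frac{80}{dh}\Big\}\le\frac{82\,\eta}{(d+1)h}.
\]
This proves the first claim.

For $j\le4d$, multiply $u^j(1-u)^h$ by $(u+(1-u))^{k-1-h-j}$ and expand. This writes it as a nonnegative combination of the $b_i$, with coefficients summing to its integral. By Lemma~\ref{lem:poly}(b) and the inequality $2\sqrt{dhu}\le2d+hu/2$,
\[
\sum_i|\omega_i|\le\frac1I\int_0^1(1-u)^h\sum_j|\gamma_j|u^j\,du\le\frac{e^{2d}}I\int_0^\infty e^{-hu/2}\,du\le16(d+1)e^{2d}.\qedhere
\]
\end{proof}

\begin{framed}
\noindent\textbf{Algorithm (one example, biased annotator):} For a linear order $\prec$ on $\cY$, sort the draws with multiplicity as $v_{(1)}\preceq\dots\preceq v_{(k)}$. For $A\subseteq\cY$, let
\[
W_\prec(A)=\sum_{i=1}^k\omega_i\,\ind{v_{(i)}\notin A}.
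\]
\begin{enumerate}
\item Order the labels by independent uniform hash values in $[0,1]$, and return $Z_g^{\mathrm r}=W_\prec(g(x))$.
\item For each $v\in g(x)$, take an order $\prec_v$ in which $v$ is first. Return the average $Z_g^{\mathrm p}$ of $W_{\prec_v}(\{v\})$ over $v\in g(x)$. If $g(x)=\emptyset$, set $Z_g^{\mathrm p}=0$.
\end{enumerate}
\end{framed}

\begin{lemma}\label{lem:biased}
The means of $Z_g^{\mathrm r}$ and $Z_g^{\mathrm p}$ are within $656\,\eta$ of $\lr(g,x)$ and $\lp(g,x)$, respectively. Both statistics have absolute value at most $16(d+1)e^{2d}$.
\end{lemma}

\begin{proof}
Fix an order. Divide $[0,1]$ into consecutive intervals of lengths $q_x(v)$, following that order, and let $F(u)$ be the label whose interval contains $u$. The draws can be generated by applying $F$ to $k$ independent uniform points. Since $F$ is monotone, $v_{(i)}$ is the image of the $i$th smallest point. Thus
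\[
\E W_\prec(A)=\int_0^1\kappa(u)\,\ind{F(u)\notin A}\,du.
\]
For $u<1/C$, we have $F(u)=\min_\prec T(x)$. By Lemma~\ref{lem:kernel},
\begin{equation}\label{eq:minhash}
\big|\E W_\prec(A)-\ind{\min\nolimits_\prec T(x)\notin A}\big|\le656\,\eta.
\end{equation}
Under the random order, $\min_\prec T(x)$ is uniform on $T(x)$. This gives the claim for recall. Under $\prec_v$, the minimum differs from $v$ exactly when $v\notin T(x)$. This gives the claim for precision. Both statistics are bounded by $\sum_i|\omega_i|$.
\end{proof}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:main}}

We combine examples by the standard median-of-means estimator.

\begin{lemma}\label{lem:mom}
Consider $K\ge4$ statistics of one example, each with second moment at most $V$. From $m$ examples, their means can be estimated with expected maximum error $O(\sqrt{V\log K/m})$. They can also be estimated with maximum error $O(\sqrt{V\log(K/\delta)/m})$ with probability $1-\delta$.
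\end{lemma}

\begin{proof}
Form $B$ blocks of $\lfloor m/B\rfloor$ examples and take the median of the block averages. By Chebyshev's inequality, a block errs by more than $t\sqrt{V/\lfloor m/B\rfloor}$ with probability at most $t^{-2}$. The median errs this much only if at least half the blocks do. For $t\ge1$, this happens for some statistic with probability at most $K(2/t)^B$.

For $B=\lceil\log_2K\rceil\ge2$ and $t\ge4$, this probability is at most $16/t^2$. Integrating proves the first claim. For the second, take $B=\lceil\log_2(K/\delta)\rceil$ and $t=4$. If $m<B$, the estimate $0$ suffices.
\end{proof}

\begin{framed}
\noindent\textbf{Algorithm (learner):} Estimate the means of $Z_g^{\mathrm p}$ and $Z_g^{\mathrm r}$ for all $g\in\cH$ by Lemma~\ref{lem:mom}. Output a hypothesis that minimizes the sum of its two estimates.
\end{framed}

If $k<6$, then $\Phi=O(1)$ and the bound is trivial. It is also trivial if $M<1$. Otherwise $h/C=\Theta(\lambda)$ for both annotators. By Lemmas~\ref{lem:uniform}, \ref{lem:biased} and~\ref{lem:mom}, the expected maximum error of the loss estimates is
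\[
O\big(\eta+e^{8d}M^{-1/2}\big).
\]
The regret is at most twice this error. It remains to choose $d$. Let $L=\log(1+M)$.

If $h/C\ge L/2$, take $d=0$. Then $\eta=e^{-h/C}\le M^{-1/2}$, and the error is $O(M^{-1/2})$.

If $h/C<L/2$, then $\Phi=O(L)$. Take $d=\lfloor\min\{k,L\}/32\rfloor$. Then $e^{8d}M^{-1/2}=O(e^{-L/4})=O(e^{-c\Phi})$. Also $\Phi\le\lambda+\sqrt{32\lambda(d+1)}=O(1+\lambda+\sqrt{\lambda d})$, so Lemma~\ref{lem:poly}(d) gives $\eta=O(e^{-c\Phi})$. \qed

\begin{remark}
For the uniform annotator, suppose every nonempty output of $\cH$ has at least $\sqrt C$ labels. By~\eqref{eq:variance} with $d=0$, regret $\eps$ then takes $k=O(\sqrt{C\log(1/\eps)})$ and $m=O(\log N/\eps^2)$. This number of inputs is the standard bound for complete label sets.
\end{remark}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:main}}

For a finitely supported signed measure $\nu$ on the positive reals, let $\|\nu\|=\sum_n|\nu(n)|$ and $\Delta(\nu)=\sum_n\nu(n)$. We say that $\nu$ \emph{cancels $d$ moments} if $\sum_n\nu(n)n^{-l}=0$ for $l=1,\dots,d$.

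\subsubsection{Matching Moments at Integer Sizes}

\begin{lemma}\label{lem:nodes}
Let $d\ge1$ be an integer, let $0<y<C$, and set $s=d\sqrt{y/(C-y)}$. There is a measure $\nu$ on $[y,C]$ that cancels $d$ moments and satisfies
\[
\|\nu\|=1,\qquad\Delta(\nu)\ge\frac1{\cosh\pi s}.
\]
If $y\ge d+1$, there is also such a measure on the integers in $(y-d-1,C]$. Finally, some measure on $\{1,\dots,C\}$ cancels $C-1$ moments and satisfies $\|\nu\|=1$ and $\Delta(\nu)\ge(2e)^{-C}$.
\end{lemma}

\begin{proof}
For distinct positive $n_0,\dots,n_d$, let
\[
w_i=\prod_{j\ne i}\frac{n_i}{n_i-n_j}.
\]
By Lagrange interpolation, $\sum_iw_if(1/n_i)=f(0)$ for every polynomial $f$ of degree at most $d$. Hence $\nu(n_i)=w_i/\sum_j|w_j|$ cancels $d$ moments and has $\Delta(\nu)=1/\sum_j|w_j|$. It suffices to bound this sum.

First take $n_i=y_i:=Cs^2/(s^2+i^2)$. These values decrease from $y_0=C$ to $y_d=y$, and
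\[
|w_i|=\prod_{j\ne i}\frac{s^2+j^2}{|j^2-i^2|}.
\]
The product of the denominators is $d!^2$ for $i=0$. For $i\ge1$ it is $(d-i)!(d+i)!/2\ge d!^2/2$. Therefore
\[
\sum_i|w_i|\le\prod_{j=1}^d\Big(1+\frac{s^2}{j^2}\Big)\cdot\Big(1+\sum_{i=1}^d\frac{2s^2}{s^2+i^2}\Big)\le\cosh\pi s.
\]

For integer nodes, take $n_i=\lfloor y_i\rfloor-i$. Then $0\le y-d-1<n_i\le y_i$. For $i<j$,
\[
n_i-n_j>y_i-1-y_j+(j-i)\ge y_i-y_j.
\]
In $|w_i|$, no numerator has grown and no denominator has shrunk. So the same bound holds.

For the last claim, use all the nodes $1,\dots,C$. The sum of the absolute weights is
\[
\sum_{n=1}^C\frac{n^{C-1}}{(n-1)!\,(C-n)!}\le\frac{(2C)^{C-1}}{(C-1)!}\le(2e)^C.\qedhere
\]
\end{proof}

\subsubsection{Construction of the Two Worlds}

Let $\nu$ satisfy $0<\|\nu\|\le1$, $\Delta:=\Delta(\nu)\ge0$ and $\sum_n\nu(n)/n\ge0$. Its support consists of integers in $[1,C]$ for the uniform annotator, integers in $[k,C]$ for the distinct annotator, and reals in $[2,C]$ for a biased annotator. The labels are $0$, $1$ and a \emph{pool} of $4C$ others.

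In world $\sigma\in\{+1,-1\}$, a \emph{hard set} is generated as follows. Draw $n$ from $|\nu|/\|\nu\|$. Draw a bit $b$ that equals $1$ with probability $(1+\sigma\|\nu\|\operatorname{sign}\nu(n))/2$. The set has one special element, called the \emph{slot}, which holds label $1$ if $b=1$. All other elements, and the slot itself if $b=0$, are distinct random pool labels.

For the uniform and distinct annotators, the set has size $z(n)=n$. For a biased annotator it has size $z(n)=2$, and each draw hits the slot with probability $1/n$.

Let $\beta=\frac5{16}-\frac18\E[1/z(n)]$, which lies in $[\frac3{16},\frac5{16}]$. The correct set in world $\sigma$ is
\[
T=\begin{cases}\{0\}&\text{with probability }3/4-\beta,\\ \{0,1\}&\text{with probability }\beta,\\ \text{a hard set}&\text{with probability }1/4.\end{cases}
\]
A biased annotator samples uniformly in the first two cases. Put $G_{-1}=\{0\}$ and $G_{+1}=\{0,1\}$.

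\begin{lemma}\label{lem:gadget}
In world $\sigma$, the expected scalar loss of $G_{-\sigma}$ exceeds that of $G_\sigma$ by at least $\Delta/32$. For every set $S$, one of $G_{-1},G_{+1}$ is at least as good as $S$ in both worlds.
\end{lemma}

\begin{proof}
Let $\pi_v=\Pr(v\in T)$ and $\rho_v=\E[\ind{v\in T}/|T|]$. A nonempty set $S$ has expected scalar loss $1-V(S)/2$, where
\[
V(S)=\frac1{|S|}\sum_{v\in S}\pi_v+\sum_{v\in S}\rho_v.
\]
The same formula for the loss holds with $V(\emptyset)=1$. Writing $\Delta'=\sum_n\nu(n)/z(n)\ge0$, we have
\[
\pi_0=\frac34,\quad\rho_0=\frac34-\frac\beta2,\quad\pi_1=\beta+\frac{1+\sigma\Delta}8,\quad\rho_1=\frac\beta2+\frac{\E[1/z(n)]+\sigma\Delta'}8.
\]
By the choice of $\beta$,
\[
V(G_{+1})-V(G_{-1})=\frac{\pi_1-\pi_0}2+\rho_1=\sigma\Big(\frac\Delta{16}+\frac{\Delta'}8\Big).
\]
This proves the first claim.

Each pool label has $\pi_v\le1/16$ and $\rho_v\le1/(16C)$. Also $\pi_1\le9/16$, $\rho_0>1/2$ and $\sum_v\rho_v=1$. So label $0$ maximizes both $\pi_v$ and $\rho_v$, and $V(\{0\})>V(\emptyset)$. Replacing an element by $0$ if necessary, we may assume $0\in S$.

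Then $S$ consists of some $G\in\{G_{-1},G_{+1}\}$ and $t\le4C$ pool labels. The expected precision of $G$ is at least $15/32$. Removing the pool labels raises precision by at least $\frac{13}{32}\cdot\frac t{4C+2}$ and lowers recall by at most $\frac t{16C}$. The gain is at least the loss in both worlds.
\end{proof}

Let $J=\lfloor\log_2N\rfloor\ge\frac12\log N$ and $\cX=[J]\times\mathbb N$. For $\sigma\in\{\pm1\}^J$, let $g_\sigma(i,j)=G_{\sigma_i}$. These hypotheses form $\cH$. Let $\cD$ be uniform on $[J]\times[Q]$ for a large integer $Q$. In the \emph{ideal experiment}, each occurrence of an input $(i,j)$ receives a fresh correct set from world $\sigma_i$.

\begin{lemma}\label{lem:assouad}
Suppose that changing one coordinate of $\sigma$ changes the law of the ideal training sample by at most $1/2$ in total variation. Then $\Reg(m,k,C,N)\ge\Delta/128$.
\end{lemma}

\begin{proof}
Draw $\sigma$ uniformly and consider a test input $(i,j)$ in the ideal experiment. By Lemma~\ref{lem:gadget}, the learner's output can be replaced by some $G_{\hat\sigma}$ without increasing its loss, where $\hat\sigma$ depends only on that output. The assumption gives $\Pr(\hat\sigma\ne\sigma_i)\ge1/4$. So the expected loss exceeds that of $g_\sigma$ by at least $\Delta/128$.

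Now draw the correct set and annotator distribution of every input once, independently, before training. This gives a random choice of a fixed target. The new experiment can be coupled with the ideal one unless two of the $m+1$ inputs coincide, which has probability at most $(m+1)^2/Q$. Hence some fixed target and annotator force regret at least $\Delta/128-O(m^2/Q)$. Let $Q\to\infty$.
\end{proof}

\subsubsection{Indistinguishability}

We may give the learner extra information. For a hard set, reveal the \emph{pattern} $\xi$ of the draws: which of them coincide, and which hit the slot. If the slot is hit, also reveal $b$. The observed labels can be generated from this information in the same way in both worlds. The law of the pattern does not depend on the world.

For a pattern $\xi$ that hits the slot, write its probability given $n$ as $f_\xi(u)$, where $u=1/n$. The total variation distance between the two worlds on one hard example is at most
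\[
\tau(\nu)=\sum_\xi\Big|\sum_n\nu(n)f_\xi(1/n)\Big|.
\]
An example is hard and has first coordinate $i$ with probability $1/(4J)$. So the distance in Lemma~\ref{lem:assouad} is at most
\begin{equation}\label{eq:tv}
\frac{m\,\tau(\nu)}{4J}\le\frac{M(1+C/k)\,\tau(\nu)}2.
\end{equation}

\begin{lemma}\label{lem:tv}
Consider a uniform or biased annotator, and suppose $\nu$ cancels $d\ge1$ moments. If $d\ge k$, then $\tau(\nu)=0$. If $\nu$ is supported on $n\ge16\lambda C/d$, then $\tau(\nu)\le\frac k{16\lambda C}\,2^{-d}$.
\end{lemma}

\begin{proof}
For the uniform annotator, $\xi$ is a partition of the draws into $j$ blocks, one of them marked as the slot. Then
\[
f_\xi(u)=u^{k-j+1}\prod_{i=1}^{j-1}(1-iu).
\]
For the biased annotator, $\xi$ is a set of $j\ge1$ draws, and $f_\xi(u)=u^j(1-u)^{k-j}$. Each $f_\xi$ has degree at most $k$ and vanishes at $0$. This proves the first claim.

Let $\bar f(t)$ be the sum over $\xi$ of these polynomials, with every coefficient replaced by its absolute value. We claim that
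\[
\bar f(t)\le kt\,e^{2\lambda Ct}\qquad(t\ge0).
\]
For the biased annotator, $\bar f(t)=(1+2t)^k-(1+t)^k\le kt\,e^{2kt}$. For the uniform annotator, marking a block contributes a factor of at most $kt$. Build the unmarked partition one draw at a time. When there are $i$ blocks, the next draw either joins one of them, with weight $t$ each, or opens a new one, with weight $1+it$. Hence $\bar f(t)\le kt\prod_{i<k}(1+2it)\le kt\,e^{k^2t}$.

Terms of degree at most $d$ contribute nothing to $\tau(\nu)$. Take $t=d/(2\lambda C)$, so that $u\le t/8$ on the support of $\nu$. The remaining terms contribute at most
\[
8^{-d-1}\bar f(t)\le\frac{k}{16\lambda C}\,d\,(e/8)^d\le\frac k{16\lambda C}\,2^{-d}.\qedhere
\]
\end{proof}

\subsubsection{Completing the Proof}

It suffices to prove the two terms of the lower bound separately.

\paragraph{The exponential term.}
Let
\[
d=\big\lceil36\lambda+\log_2(1+M)+\log_2(1+1/\lambda)\big\rceil.
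\]
Suppose first that $d\le k$. Apply Lemma~\ref{lem:nodes} with $y=18\lambda C/d\le C/2$, so that $s\le6\sqrt{\lambda d}$. For a biased annotator, use the real nodes, which are at least $y\ge18$. For the uniform annotator, use the integer nodes; here $d+1\le2k^2/d$, so $y-d-1\ge16\lambda C/d$. In both cases Lemma~\ref{lem:tv} applies. Since $k\le\lambda C$, the quantity in~\eqref{eq:tv} is at most $M(1+1/\lambda)2^{-d}/32\le1/32$.

Suppose next that $d>k$. We cancel at least $k$ moments, so that $\tau(\nu)=0$.
\begin{itemize}
\item For a biased annotator, use Lemma~\ref{lem:nodes} with $k$ moments and $y=2$. Then $s\le2\sqrt{\lambda k}$.
\item For the uniform annotator with $k\le C/4$, use its integer version with $k$ moments and $y=k+1\le C/2$. Again $s\le2\sqrt{\lambda k}$.
\item For the uniform annotator with $C/4<k<C$, use its last claim. Here $\sqrt{\lambda k}\ge C/8$, so $\Delta\ge e^{-14\sqrt{\lambda k}}$.
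\end{itemize}
In every case Lemma~\ref{lem:assouad} applies, with $\Delta\ge\exp(-19\sqrt{\lambda\min\{k,d\}})$. Since $\lambda\log(1+1/\lambda)\le1$, we have $\sqrt{\lambda\min\{k,d\}}=O(1+\Phi)$. This proves $\Reg\ge c\,e^{-\Phi/c}$.

\paragraph{The sampling term.}
Let $\nu$ put mass $\Delta=\frac14\min\{1,M^{-1/2}\}$ on $n=C$. The two laws of $b$ have Kullback--Leibler divergence $\Delta\log\frac{1+\Delta}{1-\Delta}\le3\Delta^2$. A hard example reveals $b$ with probability at most $\min\{1,k/C\}\le2/(1+C/k)$. So changing one coordinate of $\sigma$ gives a divergence between the samples of at most
\[
\frac m{4J}\cdot\frac{6\Delta^2}{1+C/k}\le3M\Delta^2\le\frac3{16}.
\]
By Pinsker's inequality, the total variation distance is below $1/2$. Lemma~\ref{lem:assouad} gives $\Reg\ge\Delta/128$. \qed

\subsection{Proofs of Theorem~\ref{thm:distinct} and Corollary~\ref{cor:table}}

\begin{proof}[Proof of Theorem~\ref{thm:distinct}]
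Let $\Delta=(C-k)/(C+k)$. For the lower bound, assume $k<C$, and set $\nu(C)=C/(C+k)$ and $\nu(k)=-k/(C+k)$. A hard example always shows $k$ distinct labels, and the slot is among them with probability $k/n$. Hence $\tau(\nu)=k|\sum_n\nu(n)/n|=0$. Lemma~\ref{lem:assouad} gives regret at least $\Delta/128$.

For the upper bound, let $\hat n$ be the number of labels shown if that number is below $k$. Otherwise let $\hat n=2Ck/(C+k)$. In both cases $|\hat n/n-1|\le\Delta$, where $n=|T(x)|$. Let $R_g$ be the fraction of the shown labels that lie in $g(x)$. Then $1-R_g$ is unbiased for the recall loss. For nonempty $g(x)$, the statistic $1-\hat nR_g/|g(x)|$ has bias at most $\Delta$ for the precision loss and absolute value at most $C$. The bias for the scalar loss is thus at most $\Delta/2$. Apply Lemma~\ref{lem:mom} and minimize the estimated scalar loss.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:table}]
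The last row follows from Theorem~\ref{thm:distinct}. For the other rows, put $E=\log(1/\eps)\le C$. Both entries of the uniform row are $O(C)$, so the assumption $k<C$ does not affect their lower bounds.

With unlimited inputs, $\Phi=\Theta(\sqrt{\lambda k})$ in the range of the lower bound, and $\Phi\ge\sqrt{\lambda k}$ always. The threshold is therefore given by $\lambda k=\Theta(E^2)$.

With the stated polynomial number of inputs, $M^{-1/2}\le\eps^{3/2}$ and $\log(1+M)=\Theta(L)$, where $L=\log(C/\eps)\ge E$. Regret $\eps$ requires $\lambda+\sqrt{\lambda L}=\Omega(E)$, that is, $\lambda=\Omega(E^2/L)$. Conversely, since $L^3=O(CE^2)$, the condition $\lambda\ge E^2/L$ implies $k=\Omega(L)$ for both annotators. Then $\Phi=\Omega(\sqrt{\lambda L})$, so it suffices that $\lambda$ be a large constant multiple of $E^2/L$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:factor} and~\ref{thm:biasedfactor}}

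\begin{proof}[Proof of Theorem~\ref{thm:factor}]
An achievable factor $\alpha$ gives expected regret at most $\alpha-1+\eps+\delta$ for arbitrarily small $\eps,\delta$. Since $\Phi\le2\sqrt{k^3/C}$ for $k<C$, part~1 follows from Theorem~\ref{thm:main}.

For part~2, take $d=\lfloor k/12\rfloor$. By Lemma~\ref{lem:poly}(d), $1/(1-\eta)\le1+\exp(-c\sqrt{k^3/C})$ when $k^3\ge C/c$ and $c$ is small enough. By Lemma~\ref{lem:uniform}, our statistics are unbiased for recall loss and underestimate precision loss by a factor between $1-\eta$ and $1$. Estimate all their means to within $\eps$ by Lemma~\ref{lem:mom}. The minimizer of the estimated scalar loss satisfies
\[
(1-\eta)\,\ls(\gout)\le\min_{g\in\cH}\ls(g)+2\eps.
\]
For the Pareto objective, minimize the estimated precision loss among hypotheses with estimated recall loss at most $r+\eps$. The resulting losses are at most $(p+2\eps)/(1-\eta)$ and $r+2\eps$. Rescaling $\eps$ completes part~2.

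For part~3, let $\hat n=\sum_{t=1}^Ct\,\ind{A_t}$, where $A_t$ now refers to the first $t$ of all the draws. No $C+1$ draws can be distinct, so the telescoping sum in~\eqref{eq:telescope} gives $\E\,\hat n=n$. By symmetry, the first label $v_1$ is independent of the pattern of repeats. Hence, for nonempty $g(x)$, the bounded statistic $1-\hat n\,\ind{v_1\in g(x)}/|g(x)|$ is unbiased for the precision loss. Repeat the argument of part~2 with $\eta=0$.
\end{proof}

The last proof uses the Jaccard metric $\mathrm{Jac}(A,B)=|A\triangle B|/|A\cup B|$, with $0/0=0$. For set functions, $\mathrm{Jac}$ denotes its average over $\cD$. At each input, the Jaccard distance to the target is at least each of the two losses and at most their sum. Thus
\begin{equation}\label{eq:jaccard}
\ls(g)\le\mathrm{Jac}(g,T)\le2\,\ls(g).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:biasedfactor}]
\emph{Lower bound.} Take $\nu$ from Lemma~\ref{lem:nodes} with $k$ moments and $y=2$. Then $s^2\le4k^2/C$, so $\Delta\ge1-\pi^2s^2/2\ge1-20k^2/C$. Draw $(n,b)$ in the two worlds as before. Now let the correct set always consist of label $0$ and a slot of probability $1/n$. The slot holds label $1$ if $b=1$ and label $2$ otherwise. The class consists of the constant hypotheses $\{0,1\}$ and $\{0,2\}$.

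In each world, one hypothesis has expected scalar loss $(1-\Delta)/4\le5k^2/C$. The two worlds give identical observations, as in Lemma~\ref{lem:tv}. Choose the world uniformly. A fresh correct set is then equally likely to be $\{0,1\}$ or $\{0,2\}$, independently of the training sample. These sets have Jaccard distance $2/3$. By the triangle inequality and~\eqref{eq:jaccard}, every learner has expected scalar loss at least $1/6$. Passing to fixed targets as in Lemma~\ref{lem:assouad}, every achievable $\alpha$ satisfies $\alpha\cdot5k^2/C\ge1/6$.

\emph{Upper bound.} Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$, and let $\theta=\mathsf T_k(\frac{C+1}{C-1})\ge1+2k^2/C$. Define
\[
w(u)=\frac{\theta-\mathsf T_k\big(\frac{C+1-2Cu}{C-1}\big)}{\theta+1},\qquad w_0=\frac{\theta-1}{\theta+1}\ge\frac{k^2}{C+k^2}.
\]
Then $w(0)=0$, and $w_0\le w\le1$ on $[1/C,1]$. Since $w$ has degree $k$, the number of draws equal to $v$ yields an unbiased estimate of $w(q_x(v))$, bounded in terms of $k$ and $C$.

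We compare hypotheses in pairs, in the spirit of the surrogate loss of~\cite{CMMS24}. Let
\[
\Gamma(g,g')=\E_{x\sim\cD}\left[\frac{\sum_{v\in g'(x)\setminus g(x)}w(q_x(v))+\sum_{v\in g(x)\setminus g'(x)}\big(w_0-w(q_x(v))\big)}{|g(x)\cup g'(x)|}\right].
\]
Directly from the definition, $\Gamma(g,g')+\Gamma(g',g)=w_0\,\mathrm{Jac}(g,g')$.

We also have $\Gamma(g,g')\le\mathrm{Jac}(g,T)$. Indeed, fix $x$ and let $t$ count the labels of $g(x)\triangle T(x)$ that lie in $g(x)\cup g'(x)$. The numerator is at most $t$, and the denominator is at least $t+|g(x)\cap T(x)|$. The ratio of these two bounds is nondecreasing in $t$, and $t\le|g(x)\triangle T(x)|$.

By Lemma~\ref{lem:mom}, estimate all $\Gamma(g,g')$ to within $\eps$. Output a $g$ that minimizes the estimate of $\max_{g'}\Gamma(g,g')$. For the best hypothesis $g^*$,
\[
w_0\,\mathrm{Jac}(\gout,g^*)=\Gamma(\gout,g^*)+\Gamma(g^*,\gout)\le2\,\mathrm{Jac}(g^*,T)+2\eps.
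\]
The triangle inequality and~\eqref{eq:jaccard} give $\ls(\gout)\le2(1+2/w_0)\,\ls(g^*)+2\eps/w_0$. Since $2(1+2/w_0)\le6+4C/k^2$, rescaling $\eps$ finishes the proof.
\end{proof}

\section{Discussion}

Positive labels can replace negative ones in agnostic learning, provided that there are enough of them per input and that they are collected independently. Extra inputs compensate for missing labels only at an exponential cost, and only down to $C^{1/3}$ labels per input. With polynomially many inputs, the threshold is within a logarithmic factor of $\sqrt C$.

Our learners estimate both losses of every hypothesis. They can therefore optimize any Lipschitz function of overall precision and recall, including the $F_\beta$ scores raised in~\cite{CMMS24}. For biased annotators, taking $A=\{\min_\prec g(x)\}$ in~\eqref{eq:minhash} under a random order also estimates the Jaccard loss.

Three questions remain open. First, the constants in the exponent of Theorem~\ref{thm:main} do not match. Second, we do not know the threshold for annotators whose probabilities are within a fixed ratio of uniform; for small constant regret it lies between $C^{1/3}$ and $C^{1/2}$. Third, our bounds are worst-case over finite classes. It would be interesting to know which property of a particular class determines how many labels per input it needs.

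\end{document}
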